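# A SHARP NORM THRESHOLD FOR GRADIENT-PENALIZED CHANGE POINT DETECTION WITH ONE-HIDDEN-LAYER CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The WONDER change point detector is analyzed with an exactly 1-Lipschitz critic, but trained with a gradient penalty that acts only on the segments joining its two windows. We determine how large the critic can be before this substitution breaks the detector. We consider bias-free ReLU critics with one hidden layer, arbitrary width, and product of Frobenius norms at most $M$. Both windows have length $n\to\infty$, and the data have a bounded, lower semicontinuous density on the unit ball of $\mathbb R^p$, with $p\ge4$ fixed. The transition occurs at $M=n^{\kappa+o(1)}$, where
$$\kappa=\max\Big\{\frac{p+2}{p-2},\ \frac{p}{p-3}\Big\}.$$
Below this exponent, the statistic vanishes under the null hypothesis for every training procedure that keeps the penalized objective bounded below. Above it, we construct a critic whose objective exceeds a positive constant when no change has occurred. Accurate maximizers then report a change, although the exactly Lipschitz statistic tends to zero. The construction works at every fixed depth. For one hidden layer, the window length of order $M^2$ required by the Rademacher analysis can thus be reduced to $M^{1/\kappa+o(1)}$, and no further if the critic is accurately trained and the threshold is not tuned to the data distribution.

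## 1 INTRODUCTION

A nonparametric method for online change point detection (CPD) compares two adjacent windows of a stream and stops when they look different. WONDER (Anonymous, 2027) makes this comparison with a neural critic for the Wasserstein distance. Its false alarm and delay guarantees rest on the Rademacher bound of Golowich et al. (2018). They become informative when the window length $n$ exceeds a multiple of $M^2$, where $M$ bounds the product of the Frobenius norms of the weights.

These guarantees concern a supremum over exactly 1-Lipschitz networks. The algorithm instead uses the gradient penalty of Gulrajani et al. (2017), and its authors leave the gap between the two statistics open. The penalty inspects the critic only on the $n^2$ segments between the windows, so a large network may be steep elsewhere at no cost. Existing theory does not say how large that network must be: it treats either the population penalty (Milne & Nachman, 2022) or the norm constraint alone (Ji & Liang, 2018). Appendix A.1 discusses this work.

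We answer the question for equal windows, fixed dimension $p\ge4$, and bounded lower semicontinuous densities. Our contributions are:

1. **Upper bound:** For one hidden layer, the penalty prevents overfitting whenever $M\le n^{\kappa-\varepsilon}$. Since $\kappa>1$, this range is far larger than the Rademacher range $M\ll n^{1/2}$. The bound is uniform over critics, so it allows warm starts and incomplete training.
2. **Matching construction:** If $M\ge n^{\kappa+\varepsilon}$, a critic separates two windows from the same distribution by a constant, even after paying the penalty. The gap between the two statistics therefore does not vanish, even under perfect optimization.
3. **Consequences for CPD:** Below the transition we prove run length and delay bounds for the penalized statistic. Above it, with accurate training, every threshold either raises almost immediate false alarms or misses certain changes forever.

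The exponent equals $4$ for $p=4$, $5/2$ for $p=5$, and $(p+2)/(p-2)$ for $p\ge6$. Its two branches come from different geometric obstructions.

## 2 PROBLEM FORMULATION

We observe independent points $\mathbf z_1,\mathbf z_2,\dots$ in the unit ball of $\mathbb R^p$. Under the null hypothesis all have law $P$. Under the alternative, the law switches from $P$ to $Q$ at an unknown time after the first $2n$ observations.

At each test, the latest $2n$ observations form a reference window $x_1,\dots,x_n$ and a test window $y_1,\dots,y_n$. Tests are indexed by $t=1,2,\dots$. Given a statistic $\hat g_t$ and a threshold $\nu$, the detector stops at
$$T=\inf\{t:\hat g_t>\nu\}.$$
The average run length (ARL) is $\mathbb E_\infty T$, the mean of $T$ under the null. The delay $D$ is the number of tests after the change that precede the first post-change threshold crossing.

## 3 THE PENALIZED STATISTIC

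Let $\sigma(a)=\max(a,0)$ and $r_w(z)=\sigma(w\cdot z)$. After rescaling the hidden units, the one-hidden-layer networks with Frobenius product at most $M$ form the class
$$\mathcal F_M=\Big\{\sum_k a_k r_{w_k}:\ \|w_k\|=1,\ \sum_k|a_k|\le M\Big\},$$
where the sums are finite. Gradients use the convention $\sigma'(0)=0$. With $z_{ij}(u)=(1-u)x_i+uy_j$, define
$$G(f)=\frac1n\sum_i f(x_i)-\frac1n\sum_j f(y_j),\qquad R(f)=\frac1{n^2}\sum_{i,j}\int_0^1\big(\|\nabla f(z_{ij}(u))\|-1\big)^2du .$$

For a fixed weight $\lambda>0$, the training objective of WONDER is $L(f)=G(f)-\lambda R(f)$. Its statistic is $\hat g_t=G(f_t)$, where the critic $f_t\in\mathcal F_M$ may depend on the whole past. We call the critics **$\Gamma$-accurate** if, at every test,
$$L(f_t)\ge\sup_{\mathcal F_M}L-\Gamma .$$
We also use the mean slope on the segments,
$$S(f)=\Big(\frac1{n^2}\sum_{i,j}\int_0^1\|\nabla f(z_{ij}(u))\|^2du\Big)^{1/2}\le1+\sqrt{R(f)}.$$

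The statistic analyzed in Anonymous (2027) is $g_t=\sup G(f)$ over the 1-Lipschitz members of the class. It is at most the Wasserstein distance between the two empirical measures. Under the null, $g_t\to0$ in probability as $n\to\infty$, however fast $M$ grows.

## 4 THEORETICAL ANALYSIS

We first bound the statistic on one pair of windows, and then derive the sequential results. The proofs are in Appendix A.2.

### 4.1 ASSUMPTIONS

**Assumption 4.1.** The dimension $p\ge4$ is fixed. The law $P$ has a bounded, lower semicontinuous density $\rho$ that vanishes outside the unit ball.

The uniform law on any nonempty open subset of the ball is an example. For independent $x,y\sim P$, write $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$, and set
$$V=\sup_{c>0}\Big\{2c\,\mathbb E\|x\|-\lambda\,\mathbb E\Big(\frac{2c}{\|\hat x-\hat y\|}-1\Big)_+^2\Big\}.$$
The directions have a bounded density, so the second expectation is $O(c^{p-1})$. Hence $V>0$ for every $\lambda$.

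### 4.2 BOUNDS UNDER THE NULL HYPOTHESIS

**Theorem 4.2 (Upper bound).** *Let both windows be drawn from a law satisfying Assumption 4.1. Fix $\beta>0$ and $\varepsilon\in(0,1/2)$. For all large $n$, with probability at least $1-\exp(-n^{\varepsilon/50})$,*
$$|G(f)|\le\beta\,S(f)+M\,n^{-\kappa+\varepsilon}\qquad\text{for all }M>0\text{ and all }f\in\mathcal F_M .$$

**Theorem 4.3 (Lower bound).** *Let both windows be drawn from a law satisfying Assumption 4.1. Fix $\beta,\varepsilon>0$ and let $M\ge n^{\kappa+\varepsilon}$. Then*
$$\mathbb P\Big(\sup_{f\in\mathcal F_M}L(f)\ge V-\beta\Big)\to1 .$$
*The same holds for bias-free ReLU networks of any fixed depth $d\ge2$, arbitrary width, and Frobenius product at most $M$.*

**Remark 4.4 (The two branches).** A bias-free critic is determined by its values on the sphere, where the segments become $n^2$ arcs. Tubes of radius $n^{-2/(p-2)}$ around these arcs fill a constant fraction of the sphere. Resolving that scale everywhere costs norm $n^{(p+2)/(p-2)}$. A typical arc also passes within $n^{-2/(p-3)}$ of an unrelated arc. Resolving these rarer, closer encounters costs $n^{p/(p-3)}$, which dominates when $p<6$.

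### 4.3 RESULTS FOR CPD

**Theorem 4.5 (Average run length).** *Suppose Assumption 4.1 holds, and fix $\varepsilon,\nu,\Gamma>0$. Let $M\le n^{\kappa-\varepsilon}$, and suppose $L(f_t)\ge-\Gamma$ at every test. There is $c>0$ such that, for all large $n$,*
$$\mathbb P_\infty(|\hat g_t|>\nu)\le e^{-n^c}\quad\text{for every }t,\qquad \mathbb E_\infty T\ge\tfrac12e^{n^c}.$$

For $M\ge2$, the condition on $L$ holds for $\Gamma$-accurate critics, because a linear critic of unit slope and suitable sign has $L\ge0$.

To measure a change, let $\Delta(P,Q)$ be the supremum of $|\mathbb E_Ph-\mathbb E_Qh|$ over $h(z)=w\cdot z$ and $h(z)=|w\cdot z|$ with $\|w\|=1$. Since $\sigma(a)=(a+|a|)/2$, this quantity is positive whenever some one-hidden-layer critic distinguishes $P$ from $Q$.

**Theorem 4.6 (Detection delay).** *Suppose $P$ satisfies Assumption 4.1, $M\ge2$, and the critics are $\Gamma$-accurate. For $1\le k\le n$,*
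$$\mathbb P(D\ge k)\le\exp\Big(-\frac n4\Big(\frac kn\,\Delta(P,Q)-\nu-\Gamma\Big)_+^2\Big).$$

**Theorem 4.7 (Failure above the transition).** *Suppose $P$ satisfies Assumption 4.1, $M\ge n^{\kappa+\varepsilon}$ for a fixed $\varepsilon>0$, and the critics are $\Gamma$-accurate with $\Gamma<V/2$. Choose $r\in(0,1]$ so that $\nu_0:=4r+4r^2/\lambda+\Gamma<V-\Gamma$.*

1. *If $\nu\le\nu_0$, then under $P$ the first test raises an alarm with probability tending to one, and $\mathbb E_\infty T=o(n)$.*
2. *If $\nu\ge\nu_0$, then $T=\infty$ almost surely for every stream whose pre- and post-change laws have densities supported in the ball of radius $r$.*

Thus windows of length $M^{1/\kappa+\varepsilon}$ detect every fixed change with $\Delta(P,Q)>\nu+\Gamma$, with probability tending to one and a stretched-exponential ARL. With windows of length $M^{1/\kappa-\varepsilon}$, no common threshold serves both $P$ and the laws in the smaller ball.

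## 5 DISCUSSION

**Conclusion.** For one hidden layer, the gradient penalty controls false alarms for norms far beyond the Rademacher range. It stops doing so at the exponent $\kappa$. Under the null and with accurate training, the gap $\hat g_t-g_t$ tends to zero below this exponent and is at least $V-\Gamma-o_{\mathbb P}(1)$ above it.

**Limitations.** The results are asymptotic, with constants depending on $p$ and $P$. We use the exact segment average in $R$, which the algorithm approximates by sampling. The upper bound covers one hidden layer only, so deeper critics may fail sooner. The lower bound uses wide networks and concerns accurate maximizers; it does not show that a few gradient steps find them. Theorem 4.7 concerns thresholds shared across distributions, as are those in the theorems of Anonymous (2027).

## A APPENDICES

### A.1 RELATED WORK

The closest analysis of the gradient penalty is that of Milne & Nachman (2022). They identify the one-sided population objective with a congested transport cost, which vanishes when the two laws agree. Petzka et al. (2018) compare one-sided and two-sided penalties, and Thanh-Tung et al. (2019) discuss their effect on generalization. We know of no earlier sharp norm threshold for the empirical penalty.

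Norm-based bounds of order $M/\sqrt n$ appear in Golowich et al. (2018) and Sellke (2023). Ji & Liang (2018) show that this order is necessary for estimating the neural distance without a slope constraint. Kalinke & Gavioli-Akilagun (2025) prove minimax delay bounds for kernel detectors. Segments between data points also occur in Mixup: Zhang et al. (2021) give Rademacher-type bounds for it, and Chidambaram et al. (2022) study the role of segment intersections.

Our proofs borrow several ideas. Cancelling polynomials cell by cell comes from zonoid approximation (Bourgain & Lindenstrauss, 1988; Matoušek, 1996; Siegel, 2023). Correcting a residual with fresh blocks of data is the golfing scheme of Gross (2011). The lower bound combines a gluing in the manner of Whitney (1934), the harmonic analysis of shallow networks (Bach, 2017), and Maurey sampling (Barron, 1993).

### A.2 TECHNICAL LEMMAS AND PROOFS

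#### A.2.1 Proof of Theorem 4.2

We use the following inequality. Its second form is of the type introduced by Kim & Vu (2000).

**Lemma A.1.** *Let $H$ be a bounded function of $r\le4$ independent variables. Let $U$ be its average over the Cartesian product of $r$ independent i.i.d. samples of size $n$. For $J\subseteq I\subseteq\{1,\dots,r\}$, put $H_I=\mathbb E_{I^c}H$ and*
$$B_{I,J}=\sup_{x_J}\big(\mathbb E_{I\setminus J}H_I^2\big)^{1/2},\qquad a_I=n^{-|I|}\sup_{x_I}\mathbb E_{I^c}|H|,\qquad a_*=\max_{I\ne\emptyset}a_I .$$
*For $q\ge3$, with probability at least $1-e^{-q}$,*
$$|U-\mathbb EH|\le Cq^r\max_{I\neq\emptyset,\,J\subseteq I}n^{-(|I|+|J|)/2}B_{I,J}\le Cq^r\big(\sqrt{a_\emptyset a_*}+a_*\big).$$

*Proof.* The Hoeffding component indexed by $I$ is an alternating sum of conditional expectations of $H_I$. By Jensen's inequality, its conditional second moments are at most $CB_{I,J}^2$. Apply Theorem A.3 to each component, then Markov's inequality to the $q$-th moment. The second bound follows from $B_{I,J}^2\le n^{|I|+|J|}a_Ia_J$. ∎

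**Step 1: Reduction to blocks.** Fix $\eta\le1/100$ with $20\sqrt\eta\le\beta$, and put
$$\varepsilon_0=\varepsilon/5,\qquad q=n^{\varepsilon_0/8},\qquad \ell_*=\lceil2\kappa/\varepsilon_0\rceil .$$
Constants may depend on $p,P,\varepsilon,\beta$. We apply Lemma A.1 to polynomially many kernels, sometimes conditionally on other blocks. All the resulting estimates therefore hold together with the claimed probability.

A segment is an ordered pair $e=(x,y)$, with *anchor* $x$ and points $z=z(u)=(1-u)x+uy$. Let $S_e^2=\int_0^1\|\nabla f(z)\|^2du$. Homogeneity gives $f(z)=\nabla f(z)\cdot z$, and $\|x-y\|\le2$. Hence
$$|f(x)|\le3S_e,\qquad |f(z(u))-f(x)|\le3\sqrt\eta\,S_e\quad(u\le2\eta).\tag{1}$$

By (1), discarding fewer than $\ell_*$ points from each window changes $G(f)$ by $O(n^{-1/2})S(f)$. It increases $S(f)$ by at most a factor $1+o(1)$. We may thus split the windows into equal blocks $X_a,Y_b$, with indices modulo $\ell_*$.

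Let $S_{a,b}$ be the root mean square of $S_e$ over $X_a\times Y_b$. We will prove that, uniformly in $f\in\mathcal F_M$,
$$\big|\operatorname{avg}_{X_a}f-\operatorname{avg}_{Y_{b+1}}f\big|\le9\sqrt\eta\,(S_{a,b}+S_{a+1,b+1})+o(1)S(f)+CMn^{-\kappa+4\varepsilon_0}.\tag{2}$$
Averaging (2) over $a,b$ proves the theorem.

**Step 2: Cells and weights.** Let $\Sigma=\partial[-1,1]^p$, with surface measure $\mu$, and write $\theta=z/\|z\|_\infty$. Divide the faces of $\Sigma$ into cubic cells of side
$$\delta\asymp n^{-2(1-\varepsilon_0)/(p-2)}\quad(p\ge6),\qquad \delta\asymp n^{-2(1-\varepsilon_0)/(p-3)}\quad(p=4,5).$$

By lower semicontinuity there is a smooth $\Psi$ with $0\le\Psi(x,y)\le\rho(x)\rho(y)$ and $\iint\Psi\ge1-\eta$, compactly supported in the open set $\{\rho(x)\rho(y)>0,\ x\wedge y\ne0\}$. Put $\omega(e)=\Psi(x,y)/(\rho(x)\rho(y))$, extended by zero. Write $\langle\cdot\rangle$ for the average over $u\in[\eta,2\eta]$. For a bounded function $\varphi$ on $\Sigma$, define
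$$H_\varphi(e)=\omega(e)\,\big\langle\|z\|_\infty\,\varphi(\theta)\big\rangle .$$
We record three facts.

- **(F1)** Given $u\in[\eta,2\eta]$ and either endpoint, $z$ has a bounded density. So $\theta$ lies in a given cell with conditional probability $O(\delta^{p-1})$, and in $\{|w\cdot\theta|\le s\}$ with conditional probability $O(s)$.
- **(F2)** If $\omega(e)>0$, the set of $u$ for which $\theta$ lies in a given cell has length $O(\delta)$. This follows from $z(u)\wedge z(u')=(u'-u)\,x\wedge y$.
- **(F3)** We have $\mathbb E[H_\varphi\mid x]=\int\varphi A_x\,d\mu$, where
$$A_x(\theta)=\frac1{\rho(x)}\Big\langle u^{-p}\int_0^1\Psi\Big(x,\frac{r\theta-(1-u)x}{u}\Big)r^p\,dr\Big\rangle .$$
Since $\rho$ is bounded below on the projections of $\operatorname{supp}\Psi$, each derivative of $A_x$ is bounded uniformly in $x$. The same holds when we condition on $y$, and for $A=\mathbb EA_x$.

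Let $U(\varphi)$ be the average of $H_\varphi$ over a block pair. If $\varphi$ is supported on one cell and $|\varphi|\le\delta^{1-p}$, then (F1), (F2) and Lemma A.1 give
$$\Big|U(\varphi)-\int\varphi A\,d\mu\Big|\le Cq^2(\sqrt a+a),\qquad a=n^{-1}+n^{-2}\delta^{2-p}.\tag{3}$$

Let $\Sigma_0$ be the union of the cells on which $A\ge a_0$, for a small constant $a_0>0$. Put $m_e=\omega(e)\langle1_{\Sigma_0}(\theta)\rangle\in[0,1]$. Off $\Sigma_0$ we have $A\le a_0+C\delta$, and $\|z\|_\infty$ is bounded below when $\omega>0$. We can therefore choose $a_0$ so that $\mathbb Em_e\ge1-2\eta$. By Lemma A.1, the average of $1-m_e$ is at most $3\eta$ on every block pair, in either orientation.

Suppose that weights $d_e(u)\ge0$ satisfy $|\langle d_e\rangle-m_e|\le2\eta$ on the block pair $(a,b)$. Then (1) and Cauchy–Schwarz give
$$\big|\operatorname{avg}_ef(x)-\operatorname{avg}_e\langle d_ef(z)\rangle\big|\le9\sqrt\eta\,S_{a,b}.\tag{4}$$

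**Step 3: The case $p\ge6$.** Let $U_1,\dots,U_{\ell_*}$ be the averages over the disjoint block pairs $(a,b),(a+1,b+1),\dots$, anchored in the reference window.

Let $\mathcal V_\ell$ consist of the functions supported on $\Sigma_0$ that are polynomials of degree at most $\ell p$ on each cell. Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal V_\ell$ in $L^2(A\mu)$. Since $a_0\le A\le C$ on $\Sigma_0$, this space has an orthonormal basis of functions supported on single cells and bounded by $C\delta^{-(p-1)/2}$. In particular, $\Pi_\ell$ is bounded on $L^\infty$, cell by cell.

Set $h_0=1_{\Sigma_0}$, and define $h_\ell\in\mathcal V_\ell$ recursively by
$$\int(h_{\ell-1}-h_\ell)\,v\,A\,d\mu=U_\ell(h_{\ell-1}v)\qquad\text{for all }v\in\mathcal V_\ell .$$
The function $h_{\ell-1}$ is independent of the data used by $U_\ell$. Applying (3) to each basis coefficient gives
$$\|h_\ell\|_\infty\le Cq^2n^{-\varepsilon_0}\|h_{\ell-1}\|_\infty\le n^{-\varepsilon_0/2}\|h_{\ell-1}\|_\infty .$$
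Hence $\|h_{\ell_*}\|_\infty\le n^{-\kappa}$. Telescoping yields
$$\sum_\ell U_\ell(h_{\ell-1}f)=\int(h_0-h_{\ell_*})fA\,d\mu+\sum_\ell U_\ell\big(h_{\ell-1}(f-\Pi_\ell f)\big).\tag{5}$$

We bound the last sum for $f=r_w$. Put $\varphi=h_{\ell-1}(r_w-\Pi_\ell r_w)$. On a cell that misses $w^\perp$, the function $r_w$ is affine, so $\varphi=0$. On the other cells, $|w\cdot\theta|\le C\delta$ and $|\varphi|\le C\delta$. The set of $u$ with $|w\cdot z(u)|\le C\delta$ has length at most $C\delta/(\delta+|w\cdot x|+|w\cdot y|)$. Therefore
$$|H_\varphi(x,y)|\le\frac{C\delta^2}{\delta+|w\cdot x|+|w\cdot y|}.$$
For $|I|=2$ and $|J|=0,1,2$, this bounds $B_{I,J}$ by $C\delta^2\sqrt{\log n}$, $C\delta^{3/2}$ and $C\delta$, respectively.

For $|I|=1$, replace $A_x/A$ on each cell by its Taylor polynomial of degree $p$. The product of this polynomial with $h_{\ell-1}$ lies in $\mathcal V_\ell$, so it is orthogonal to $r_w-\Pi_\ell r_w$. Hence $|\mathbb E[H_\varphi\mid x]|\le C\delta^{p+1}$, and likewise given $y$. The same orthogonality gives $\mathbb EH_\varphi=0$.

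Since $\delta\ge1/n$ and $1/n\le\delta^{(p-2)/2}$, Lemma A.1 now gives
$$|U_\ell(\varphi)|\le Cq^2\big(\delta^{p+1}+n^{-1}\delta^2\sqrt{\log n}\big)\le Cq^3\delta^{(p+2)/2}\le Cn^{-\kappa+3\varepsilon_0}.$$
The map $w\mapsto U_\ell(\varphi)$ is $C$-Lipschitz, so an $n^{-4}$-net extends the bound to all unit $w$. By linearity, the last sum in (5) is at most $CMn^{-\kappa+3\varepsilon_0}$ in absolute value on $\mathcal F_M$.

The terms with $\ell\ge2$ on the left of (5) total $o(1)S(f)$, because $|f(z)|\le\|\nabla f(z)\|$ and $\|h_{\ell-1}\|_\infty=o(1)$. Thus
$$\Big|U_1(h_0f)-\int_{\Sigma_0}fA\,d\mu\Big|\le o(1)S(f)+CMn^{-\kappa+3\varepsilon_0}.$$
Apply (4) with $d_e=\omega(e)1_{\Sigma_0}(\theta)$. Then repeat the argument from the block pair $(a+1,b+1)$, with anchors in the test window. The integral over $\Sigma_0$ is the same in both estimates, and subtracting gives (2).

**Step 4: The cases $p=4,5$.** Here we compare the critic across close encounters of two segments. Let $e$ range over the block pair $(a,b)$ with anchors in $X_a$. Let $e'=(x',y')$ range over $(a+1,b+1)$ with anchors in $Y_{b+1}$. Primed symbols refer to $e'$.

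Put $\iota(e,e')=1$ if the orthogonal projectors onto the planes spanned by $e$ and $e'$ differ by at least $\eta_1$ in operator norm, and $\iota=0$ otherwise. The constant $\eta_1>0$ is fixed below. Summing over cells $K$, define
$$k=\iota\,\omega(e)\omega(e')\|z\|_\infty\|z'\|_\infty\sum_{K\subseteq\Sigma_0}\frac{1\{\theta,\theta'\in K\}}{\int_KA\,d\mu},$$
$$\mathcal D_f=f(\theta)-f(\theta')-\tfrac12\big(\nabla f(\theta)+\nabla f(\theta')\big)\cdot(\theta-\theta'),\qquad Z(f)=\operatorname{avg}_{e,e'}\langle\!\langle k\,\mathcal D_f\rangle\!\rangle .$$
The double bracket averages over $u$ and $u'$.

If $\iota\,\omega(e)\omega(e')>0$, one endpoint of $e'$ is at distance at least $c\eta_1$ from the plane of $e$. So $z'(u')$ is within $O(\delta)$ of that plane only for a set of $u'$ of length $O(\delta)$. Together with (F2), this gives
$$\langle\!\langle k\rangle\!\rangle\le C\delta^{3-p}.\tag{6}$$

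*The weights.* Put $d_e(u)=\|z\|_\infty^{-1}\operatorname{avg}_{e'}\langle k\rangle_{u'}$. Without the factor $\iota$, its mean given $e$ would be $\omega(e)1_{\Sigma_0}(\theta)$. If $\iota=0$, then $y'$ is within $\eta_1$ of the plane of $e$. By (F1), conditioned on $y'$, this removes at most $C\eta_1$ from the mean, with $C$ independent of $\eta_1$. Fix $\eta_1$ so that the loss is at most $\eta$.

Conditionally on $e$, apply Lemma A.1 to $\langle d_e\rangle$. By (F1) and (6), we have $a_\emptyset\le C$ and $a_*\le Cn^{-2\varepsilon_0}$. Hence $|\langle d_e\rangle-m_e|\le2\eta$ for every $e$. Also, (3) gives $\sup_{e,u}d_e(u)\le Cq^2/\delta$. The same bounds hold for the symmetrically defined weights $d_{e'}$.

Since $\|\theta-\theta'\|\le C\delta$ when $k\neq0$, Cauchy–Schwarz bounds the gradient terms in $Z(f)$ by
$$C\delta\,(q^2/\delta)^{1/2}S(f)=o(1)S(f).$$
The remaining terms equal $\operatorname{avg}_e\langle d_ef(z)\rangle-\operatorname{avg}_{e'}\langle d_{e'}f(z')\rangle$. By (4) and linearity, (2) follows once we show that
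$$\sup_{\|w\|=1}|Z(r_w)|\le Cn^{-\kappa+4\varepsilon_0}.\tag{7}$$

*A single neuron.* The kernel $\langle\!\langle k\mathcal D_{r_w}\rangle\!\rangle$ is antisymmetric in $(e,e')$, so it has mean zero. Moreover, $\mathcal D_{r_w}$ vanishes unless $w^\perp$ weakly separates $\theta$ from $\theta'$. Thus, when $k\ne0$,
$$|\mathcal D_{r_w}|\le C\delta\,1\{|w\cdot\theta|\le C\delta\}.\tag{8}$$
By (F1) and (6), the conditional absolute mean of the kernel is at most:

- $C\delta^2$, if each segment has a free endpoint;
- $C\delta$, if exactly one segment has a free endpoint;
- $C\delta^{4-p}$, if all four endpoints are fixed.

Since $n^2\delta^{p-3}\ge1$, we obtain $a_\emptyset\le C\delta^2$ and $a_*\le C(\delta^2/n+\delta/n^2)$. Consequently,
$$\sqrt{a_\emptyset a_*}+a_*\le Cn^{-4+3\varepsilon_0}\quad(p=4),\qquad \sqrt{a_\emptyset a_*}+a_*\le Cn^{-5/2+2\varepsilon_0}\quad(p=5).$$
Lemma A.1 proves the bound in (7) on an $n^{-4}$-net.

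If $w_0$ is a net point within $n^{-4}$ of $w$, then
$$|\mathcal D_{r_w}-\mathcal D_{r_{w_0}}|\le Cn^{-4}+C\delta\,1\{\min(|w_0\cdot\theta|,|w_0\cdot\theta'|)\le Cn^{-4}\}.$$
The first term contributes $O(n^{-4})$, since the weights $\langle d_e\rangle$ are bounded. The second term satisfies (8) with $w_0$ in place of $w$, and its kernel has mean $O(n^{-4})$. The same application of Lemma A.1 controls it. This proves (7) and the theorem. ∎

#### A.2.2 Proof of Theorem 4.3

We now work on the Euclidean unit sphere. Write $B(\theta,s)$ for the open cap of chordal radius $s$, and $|\cdot|$ for normalized surface measure. For a smooth even function $F$, let $\bar F(z)=\|z\|F(z/\|z\|)$ and
$$\|F\|_*=\inf\Big\{\int|b(w)|\,dw:\ \bar F(z)=\int|w\cdot z|\,b(w)\,dw\Big\}.$$

**Lemma A.2.** *Suppose $s\le1/2$ and the derivatives of $F$ of each order $j\le p+2$ are $O(s^{-j})$. Then*
$$\|F\|_*\le Cs^{-(p+2)/2}|\operatorname{supp}F|^{1/2}.$$
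*If also $\operatorname{supp}F\subseteq B(\xi,s)\cup B(-\xi,s)$ for some $\xi$, then $\|F\|_*\le C/s$.*

*Proof.* Theorem A.4 and interpolation give
$$\|F\|_*\le C\|F\|_{H^{(p+2)/2}}\le C\|F\|_{L^2}^{1/2}\|F\|_{H^{p+2}}^{1/2},$$
which proves the first claim. For the second, let $\Lambda$ fix $\xi$ and multiply $\xi^\perp$ by $1/s$. The function $\bar F\circ\Lambda^{-1}$ has bounded derivatives on the sphere, so its norm is $O(1)$. Composing with $\Lambda$ multiplies the norm by at most $\|\Lambda\|=1/s$. ∎

Fix $c>0$ and a small $\eta>0$. We construct a critic equal to $c\|x_i\|$ at each $x_i$ and to $-c\|y_j\|$ at each $y_j$. Constants may depend on $p,P,c,\eta$.

**Step 1: A local model for each arc.** For $e=(i,j)$, let $\gamma_e:[0,1]\to\mathbb S^{p-1}$ be the minor arc from $\hat x_i$ to $\hat y_j$, run at constant speed. Let $\alpha_e$ be its length and $\ell_e=\|\hat x_i-\hat y_j\|$. By a union bound, the event
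$$\mathcal E=\Big\{\min_{i,j,\pm}\|\hat x_i\pm\hat y_j\|\ge n^{-2/(p-1)}/\log n\Big\}$$
has probability tending to one.

Extend the arc parameter to a function $t_e(\theta)$ near the arc by projecting onto its plane. The derivatives of $t_e$ are $O(1/\alpha_e)$. Let $v_e$ be $2(\hat x_i-\hat y_j)/\ell_e^2$ plus a vector normal to that plane, chosen so that
$$\|v_e\|=\max(2/\ell_e,\,1/c).$$
Then $v_e\cdot\hat x_i=1$, $v_e\cdot\hat y_j=-1$, and $|v_e\cdot\theta|\le1$ on the arc.

Let $\zeta$ be a smooth cutoff equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$, with $|\zeta'|\le2/\eta$. With $t=t_e(\theta)$, define
$$F_e(\theta)=c\,\chi_e(t)\Big[\big(1-\zeta(t)-\zeta(1-t)\big)\,v_e\cdot\theta+\zeta(t)-\zeta(1-t)\Big].$$
For $p\ne5$, set $\chi_e=1$ and $t_0=\eta$.

For $p=5$, the factor $\chi_e$ removes most of the closest encounters. Choose a power of two $t_1\asymp n^{-1/4}$, and put $t_0=t_1/2$ and $s_*=1/(n\log n)$. Cover $[t_1,1-t_1]$ by the intervals $[2^{-k-1},2^{-k}]\subseteq[t_1,1/2]$ and their reflections about $1/2$.

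*Mark* such an interval $J$ for $e$ if $\gamma_e(J)$ comes within $2s_*$ of $\pm\gamma_{e'}$ for some $e'$ sharing no endpoint with $e$. Let $\chi_J$ be a smooth cutoff at scale $|J|$, equal to $0$ within $|J|/4$ of $J$ and to $1$ beyond distance $|J|/2$. Let $\chi_e$ be the product of the $\chi_J$ over marked intervals. At each point, only $O(1)$ factors differ from $1$.

In every dimension, $F_e=c$ where $t\le t_0$ and $F_e=-c$ where $t\ge1-t_0$. Set
$$\delta=n^{-(\kappa-1)/2}/\log^2n .$$
On $\mathcal E$ we have $\delta=o(t_0\min_e\alpha_e)$. Hence, within $20\delta$ of its arc, $F_e$ is bounded and has $j$-th derivatives $O(\delta^{-j})$. Give the antipodal arc $-\gamma_e$ the model $F_e(-\theta)$. From now on, "arc" includes these antipodal copies.

**Step 2: The objective of the models.** Suppose a smooth function $F$ agrees with each model near its arc. Then $G(\bar F)\to2c\,\mathbb E\|x\|$ in probability.

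First ignore $\chi_e$. For $t\in[2\eta,1-2\eta]$, the gradient of $\bar F$ is $cv_e$, so the penalty integrand is $(2c/\ell_e-1)_+^2$. On the two end pieces, $|v_e\cdot\theta\mp1|\le2\eta\alpha_e\|v_e\|$. The integrand there is at most $C(1+\ell_e^{-2})$, with $C$ independent of $\eta$. Since $\mathbb E\ell_e^{-2}<\infty$, dominated convergence shows that the expected contribution of the end pieces tends to zero with $\eta$.

Next consider the marked intervals when $p=5$. For any $p$, a piece of a random arc of relative length $l$ meets a given cap of radius $s$ with probability
$$O\big((l+s)s^{p-2}\big).\tag{9}$$
To see this, dominate the directions by uniform ones and use rotation invariance; the probability becomes the expected measure of a tube.

Cover $\gamma_e(J)$ by $O(|J|/s_*)$ caps of radius $s_*$. By (9), given $x_i,y_j$, the interval $J$ is marked with probability at most $Cn^2s_*^2|J|$. Where $\chi_J\ne1$, the gradient is $O(1/(|J|\alpha_e))$.

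The direction of $z_{ij}(u)$ moves with speed at least $\|x_i\|\|y_j\|\sin\alpha_e$. So this zone has $u$-length $O\big(|J|\alpha_e/(\|x_i\|\|y_j\|\sin\alpha_e)\big)$. Summing over the $O(\log n)$ intervals, the expected additional penalty is at most
$$Cn^2s_*^2\log n\ \mathbb E\frac1{\|x_i\|\|y_j\|\,\alpha_e\sin\alpha_e}=O(1/\log n).$$
The expectation is finite because $\rho$ is bounded and $p=5$.

By the law of large numbers for two-sample U-statistics, we can choose $c$ and then $\eta$ so that, with probability tending to one, every such $F$ satisfies
$$L(\bar F)\ge V-\beta/2.\tag{10}$$

**Step 3: Conflicts between models.** For $s\le10\delta$, let $\mathcal Z_s$ be the set of $\theta$ such that two arcs meet $B(\theta,s)$ and their models differ somewhere on this cap. If $\theta\in\mathcal Z_s$, then $B(\theta,s')\subseteq\mathcal Z_{s+s'}$. We claim that
$$\mathbb E\big[|\mathcal Z_s|1_{\mathcal E}\big]\le Cn^4s^{2(p-2)},\tag{11}$$
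and that
$$\mathbb E\big[|\mathcal Z_s|1_{\mathcal E}\big]\le Cn^{15/4}s^6\qquad\text{if }p=5\text{ and }s\le s_*.\tag{12}$$

Fix $\theta$. On $\mathcal E$, an arc and its own antipode cannot both meet the cap. Arcs with no common index are independent, so by (9) these pairs contribute $O(n^4s^{2(p-2)})$.

Suppose next that two arcs share the index $i$; the case of a shared $j$ is symmetric. If both meet the cap at parameters below $t_0/2$, both models equal $c$ throughout the cap. Otherwise one of them, with other endpoint $\hat y$, meets it at a parameter $t\ge t_0/2$. We have
$$\gamma(t)=\frac{\sin((1-t)\alpha)\,\hat x_i+\sin(t\alpha)\,\hat y}{\sin\alpha},\qquad \sin(t\alpha)\ge t\sin\alpha .$$
Thus $\hat y$ is within $2s/t_0$ of $\operatorname{span}(\theta,\hat x_i)$. Given the other arc, this has probability $O((s/t_0)^{p-2})$. These pairs therefore contribute $O(n^3t_0^{2-p}s^{2(p-2)})$. This proves (11), and for $p=5$ the contribution is $O(n^{15/4}s^6)$.

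Finally, let $p=5$ and $s\le s_*$. Suppose two arcs with no common index meet the cap at parameters in $[t_1,1-t_1]$. Then both intervals are marked, and both models vanish on the cap. A conflict therefore requires an end piece of relative length $t_1$. By (9), these pairs contribute $O(n^4t_1s^6)$. This proves (12).

If $\mathcal Z_s$ is nonempty, then $|\mathcal Z_{2s}|\ge c_ps^{p-1}$. By (11) and Markov's inequality, $\mathcal Z_{2n^{-5}}$ is empty with probability tending to one.

**Step 4: Gluing.** Let $s_k=2^{-k}\delta$, stopping at the first $k=k_*$ with $s_k\le n^{-5}$. At scale $s_k$, take a smooth nonnegative partition of unity $\{\phi_\xi\}$. Its centers are $\Omega(s_k)$-separated, its supports lie in $B(\xi,s_k)$, and its $j$-th derivatives are $O(s_k^{-j})$.

Call $\xi$ *active* if $B(\xi,s_k)$ meets an arc and either $k=0$ or $\xi\in\mathcal Z_{5s_k}$. For each active center, choose such an arc and call its model $F_\xi$. Starting from $F^{-1}=0$, define
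$$F^k=F^{k-1}+\sum_{\xi\text{ active}}\phi_\xi\,(F_\xi-F^{k-1}).$$

We claim that if $\theta$ lies on an arc and $\theta\notin\mathcal Z_{2s_k}$, then $F^k$ agrees with the model of that arc near $\theta$. Indeed, every $F_\xi$ used at $\theta$ agrees with this model near $\theta$. If $k=0$ or $\theta\in\mathcal Z_{4s_k}$, every center whose support contains $\theta$ is active, and the claim follows. Otherwise it holds for $F^{k-1}$ by induction, and the update preserves it.

Hence, with probability tending to one, $F^{k_*}$ agrees with all models near their arcs. So does its even part $F$, because the family of models is symmetric under $\theta\mapsto-\theta$.

Each update is a pointwise convex combination, so the $F^k$ are uniformly bounded. Let $C_{j,k}$ be $s_k^j$ times the supremum of the $j$-th derivative of $F^k$. Leibniz's rule gives
$$C_{j,k}\le2^{-j}C_{j,k-1}+C\sum_{i<j}C_{i,k-1}+C\qquad(j\ge1).$$
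By induction on $j$, these numbers are bounded uniformly in $k$. Lemma A.2 therefore applies at scale $s_k$ to the even part of each increment, and to the even part of each of its summands.

**Step 5: The norm.** The support of $F^0$ has measure $O(n^2\delta^{p-2})$. Its even part thus has norm at most
$$Cn\delta^{-2}=Cn^\kappa\log^4n .$$
For $k\ge1$, write $s=s_k$. The increment is supported in $\mathcal Z_{6s}$ and has $O(|\mathcal Z_{6s}|s^{1-p})$ summands. By the two parts of Lemma A.2, its even part has norm at most
$$C\min\Big\{s^{-(p+2)/2}|\mathcal Z_{6s}|^{1/2},\ s^{-p}|\mathcal Z_{6s}|\Big\}.\tag{13}$$
We bound the expectation of (13) on $\mathcal E$ using (11), (12) and Jensen's inequality.

- For $p\ge6$, the first term gives $Cn^2s^{(p-6)/2}\le Cn^{(p+2)/(p-2)}$.
- For $p=4$, the second term gives $Cn^4$.
- For $p=5$ and $6s>s_*$, the first term gives $Cn^2s^{-1/2}\le Cn^{5/2}\sqrt{\log n}$.
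- For $p=5$ and $6s\le s_*$, we get $C\min\{n^{15/8}s^{-1/2},\,n^{15/4}s\}\le Cn^{5/2}$, by taking the geometric mean with weights $2/3$ and $1/3$.

There are $O(\log n)$ scales. By Markov's inequality, $\|F\|_*\le n^{\kappa+\varepsilon/2}$ with probability tending to one.

**Step 6: A finite network.** Choose a representing density $b$ with $\|b\|_1\le2n^{\kappa+\varepsilon/2}$. Draw $w_1,\dots,w_N$ independently from $|b|/\|b\|_1$, and set
$$f(z)=\frac{\|b\|_1}N\sum_k\operatorname{sign}(b(w_k))\,|w_k\cdot z| .$$
Each absolute value is a sum of two ReLUs, so $f\in\mathcal F_{2\|b\|_1}\subseteq\mathcal F_M$ for large $n$.

At each nonzero point of the ball, $f$ and $\nabla f$ are unbiased for $\bar F$ and $\nabla\bar F$, with variance at most $\|b\|_1^2/N$. For fixed data, it follows that $L(f)\to L(\bar F)$ in probability as $N\to\infty$. By (10), some realization has $L(f)\ge V-\beta$.

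For greater depth, pass the pair $(\sigma(f),\sigma(-f))$ through the additional layers and subtract at the output. This multiplies the Frobenius product by a constant depending on $d$. It preserves the gradient wherever $f\ne0$. Since the $w_k$ have a density, almost surely $f\ne0$ at almost every point of each segment. ∎

#### A.2.3 Proofs for Section 4.3

*Proof of Theorem 4.5.* We may assume $\varepsilon<1$. Apply Theorem 4.2 with $\varepsilon/2$. For large $n$, on its event,
$$|\hat g_t|\le\beta\big(2+\sqrt{R(f_t)}\big),\qquad \lambda R(f_t)\le|\hat g_t|+\Gamma .$$
These inequalities force $|\hat g_t|\le\nu$ once $\beta\big(2+\sqrt{(\nu+\Gamma)/\lambda}\big)<\nu$. The event depends only on the current windows and is uniform in $f$, so the dependence of $f_t$ on the past does not matter.

As in Theorem 4.9 of Anonymous (2027), a union bound gives $\mathbb P_\infty(T>k)\ge1-ke^{-n^c}$. Summing over $k$ proves the ARL bound. ∎

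*Proof of Theorem 4.6.* By compactness, some $h(z)=\pm w\cdot z$ or $\pm|w\cdot z|$ satisfies $\mathbb E_Ph-\mathbb E_Qh=\Delta(P,Q)$. This function belongs to $\mathcal F_2$.

At the $k$-th test after the change, the reference window still has law $P^{\otimes n}$. Almost surely no segment lies in $w^\perp$, so $R(h)=0$. Therefore $\hat g_t\ge L(f_t)\ge G(h)-\Gamma$. The variable $G(h)$ has mean $k\Delta(P,Q)/n$ and is a sum of $2n$ independent terms, each with range at most $2/n$. Hoeffding's inequality completes the proof. ∎

*Proof of Theorem 4.7.* For part 1, accuracy gives $\hat g_t\ge\sup L-\Gamma$. By Theorem 4.3,
$$\pi_n:=\mathbb P\big(\sup L\le\nu_0+\Gamma\big)\to0 .$$
These events are independent at the tests $1,1+2n,1+4n,\dots$. Hence $\mathbb E_\infty T\le1+2n\pi_n/(1-\pi_n)=o(n)$.

For part 2, all segments have length at most $2r$, so $\hat g_t\le2r\big(1+\sqrt{R(f_t)}\big)$. A linear critic shows that $\sup L\ge0$, so $\lambda R(f_t)\le\hat g_t+\Gamma$. By the arithmetic–geometric mean inequality,
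$$\hat g_t\le2r+\tfrac12(\hat g_t+\Gamma)+2r^2/\lambda .$$
Thus $\hat g_t\le\nu_0\le\nu$ at every test. ∎

### A.3 EXTERNAL STATEMENTS

**Theorem A.3** (Giné et al., 2000, Proposition 2.4, specialized to bounded kernels). *Let $h$ be a bounded function of $r$ independent variables that has mean zero in each variable separately. Sum $h$ over the Cartesian product of $r$ independent i.i.d. samples of size $n$. For $q>2$,*
$$\Big\|\sum h\Big\|_{L^q}\le C_r\sum_{J\subseteq\{1,\dots,r\}}q^{(r+|J|)/2}\,n^{(r-|J|)/2}\sup_{x_J}\big(\mathbb E_{J^c}h^2\big)^{1/2}.$$

**Theorem A.4** (Groemer, 1996, Section 3.4; Bach, 2017, Appendix D). *On $\mathbb S^{p-1}$, the operator $b\mapsto\int|w\cdot\theta|\,b(w)\,dw$ multiplies spherical harmonics of even degree $k$ by a nonzero number. Its absolute value is comparable to $(1+k)^{-(p+2)/2}$, with constants depending only on $p$.*
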